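\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem,mdframed}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\SSp}{\mathcal{S}}
\newcommand{\ASp}{\mathcal{A}}
\newcommand{\CSp}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\KL}{\mathrm{KL}}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Assumption}{Assumption}

\title{The Price of a Hidden Context in Contextual Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In each of $H$ episodes of length $T$, a learner faces one of $K$ unknown Markov decision processes with $S$ states and $A$ actions. An adversary selects the process and never reveals it. As in the work of Hallak, Di Castro and Mannor, the transition laws are $D$ apart at every state-action pair, and regret is measured against an agent that is told the current model. We show that the optimal regret per episode has order
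\[
\Phi=B+D^{-2}\log\bigl(1+D\sqrt{BK}\bigr),
\]
where $B$ bounds the span of the optimal bias functions. The upper and lower bounds differ by an absolute constant. Our algorithm has expected regret $O(H\Phi)+\poly(K,S,A,T)$ once $T$ exceeds a constant multiple of both the diameter and $D^{-2}\log(KSAT)$. It assumes nothing about context frequencies, visit counts or mixing. For every fixed $\alpha>0$, it runs in time polynomial in all parameters, including $K$, when $T\ge C_\alpha (K/D)^{\alpha}D^{-2}\log^2(KSAT)$.
\end{abstract}

\section{Introduction}

A Markov Decision Process (MDP) describes a single environment, whereas a learner often serves a population of environments that look alike and respond differently. \citet{hallak} modeled this by a \emph{Contextual MDP} (CMDP), in which a hidden context fixes the dynamics for the length of an episode. Their Cluster-Explore-Classify-Exploit (CECE) framework learns the models from past trajectories, spends $T_{EC}$ steps of each episode on identifying the context, and then commits to it.

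The main theorem of \citet{hallak} charges each episode $T_{EC}$, plus the cost of clustering and classification errors. In the instance they analyze, the charge is at least of order $(S+\log K)/D^2$ and grows with $\log T$. That instance needs every context to appear in a fixed fraction of the episodes, and every state-action pair to fill a fixed fraction of every trajectory. Its horizon is at least of order $S^2A/D^2$, and its clustering step takes exponential time.

\subsection{Motivation for Pricing the Context}

Consider a website that meets a new anonymous visitor in each session. The cost of learning how the visitor types behave can be spread over many sessions. The cost of not knowing the present visitor's type is paid in every session. In the long run this second cost dominates, so it is the quantity that a regret bound for CMDPs has to get right.

Our main contribution is to determine this cost up to an absolute constant. It is
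\begin{equation}\label{eq:phi}
\Phi=B+\frac{1}{D^2}\log\bigl(1+D\sqrt{BK}\bigr).
\end{equation}
Corollary~\ref{cor:main} attains $O(\Phi)$ per episode with unknown models and an adaptive adversary, at a polynomial additive cost. Theorem~\ref{thm:lower} shows that $\Omega(\Phi)$ is unavoidable even with known models and independent uniform contexts. When $BKD^2\le1$, the price has order $\sqrt{BK}/D$, although identifying the context may take $1/D^2$ steps. A bound that pays for an identification phase therefore cannot be optimal.

Our second contribution is computational. With a somewhat longer horizon, still polylogarithmic in $S$ and $A$, the optimal price is attained in polynomial time.

\subsection{Related Literature}

The closest work with the same regret is by \citet{nguyen}, following the multi-task setting of \citet{brunskill}. They allow adversarial contexts and require each two models to differ at just one state-action pair. Their polynomial-time algorithm spends $\tilde O(\poly(S,A,\text{hitting time})/D^2)$ steps of every episode on identification. They also prove that $1/D^2$ is necessary for a class of cluster-then-learn algorithms.

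A second line of work assumes that the models are known. Under the same weaker separation, \citet{chen22} and \citet{mutti24} obtain bounds of the form $\poly(K,\log T)/D^4$, times a factor for the diameter or the reset period. For bandits, \citet{mutti25} obtain $\log^2(KT)/D^2$ times a classification coefficient, which is constant when every action separates the models. Without separation, \citet{chen22} prove bounds $\tilde O(B\sqrt{K^3T})$ and $\Omega(\sqrt{BKT})$, with $B$ the diameter.

CMDPs with independent random contexts are now called latent MDPs. In general they need a number of episodes exponential in $K$ \citep{kwon21,kwon24}. Under the separation used here, \citet{kwon21} give algorithms that need a good initialization or rank conditions. \citet{chen24} remove those conditions for logarithmic horizons, using optimistic maximum likelihood, which is not known to be efficient. \citet{kausik} cluster trajectories efficiently when they are longer than the mixing time.

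Our results compare with these as follows.
\begin{enumerate}
\item Relative to \textbf{CECE}, the charge per episode becomes optimal and independent of $S$ and $T$. The frequency and visit assumptions are replaced by a diameter of at most $T/8$.
\item The \textbf{multi-task} and \textbf{known-model} bounds apply under weaker separation, and we do not subsume them there. In the present setting, those that use separation are at least of order $1/D^2$ and depend on $T$ or $S$.
\item The \textbf{latent MDP} bounds compete with the best policy that does not see the context, so they leave the price of the context undetermined. We also handle adaptive contexts and obtain polynomial running time.
\end{enumerate}

We borrow several ideas. Unequal exploration budgets come from \citet{lattimore}, and the analysis through the underestimate of the best arm follows that paper and \citet{audibert}. Our explorer is of the type introduced by \citet{kearns}. Our decoder is trained by the multicalibration procedure of \citet{hebert}. Its trade between moment order and a factor $K^\alpha$ is familiar from Gaussian clustering \citep{hopkins,kothari}. The lower bound combines a variant of the example of \citet{jaksch} with an auxiliary signal that enforces separation, a device used by \citet{chen24}.

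\subsection{Paper Structure}

Section~\ref{sec:model} sets up the model. Section~\ref{sec:solution} gives a modular scheme with a general guarantee, then an instance that attains $\Phi$, and then two extensions. Section~\ref{sec:lower} states the lower bound, and Section~\ref{sec:conclusion} lists open questions. The proofs are in the appendix.

\section{Contextual Markov Decision Processes}\label{sec:model}

\begin{Definition}
An \textbf{MDP} $(\SSp,\ASp,p,r,\pi_0)$ has $S$ states, $A$ actions, transition laws $p(\cdot|s,a)$, a reward $r:\SSp\to[0,1]$ and an initial law $\pi_0$. Its \textbf{diameter} is the maximum, over ordered pairs of states, of the least expected time needed to travel from the first to the second.
\end{Definition}

An episode starts at $s_0\sim\pi_0$. At each time $t=0,\dots,T-1$, the learner collects $r(s_t)$, plays $a_t$ and observes $s_{t+1}\sim p(\cdot|s_t,a_t)$. A policy $\mu$ may be randomized and may depend on the history. We write $J^\mu$ for its expected total reward and $J^*=\max_\mu J^\mu$.

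\begin{Definition}
A \textbf{CMDP} is a family of MDPs $\mathcal M(c)=(\SSp,\ASp,p^c,r,\pi_0)$, indexed by contexts $c\in\CSp$, that differ only in their transition laws.
\end{Definition}

\subsection{General Setup}

There are at most $K$ contexts, where $K\ge2$, and the horizon is a fixed $T\ge8$. Before episode $h$, an adversary picks $c_h$. It may use everything that has happened so far, but not the learner's future random choices. The learner never observes $c_h$ and does not know the laws $p^c$. It knows $\SSp,\ASp,r,\pi_0,T,K$ and the numbers $D,B$ of Assumption~\ref{ass:model}. Running time counts arithmetic operations on reals. The letter $C$ denotes an absolute constant, and $C_\alpha$ a constant that depends only on $\alpha$.

\section{Problem Definition and Solution}\label{sec:solution}

We keep the benchmark of \citet{hallak}.

\begin{Definition}
With $J^*_c$ the optimal value of $\mathcal M(c)$, the \textbf{regret} over $H$ episodes is
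\[
\Reg=\sum_{h=1}^H\Bigl(J^*_{c_h}-\sum_{t=0}^{T-1}r(s_{h,t})\Bigr).
\]
\end{Definition}

Our scheme, Probe-Collect-Rank-Hedge (PCRH), sets aside a small random fraction of the episodes as \emph{probes}. Algorithms 1 and 2 run in the probes and maintain a list of at most $K$ models. Algorithms 3 and 4 use that list in all other episodes.

\begin{mdframed}
\begin{enumerate}[leftmargin=42pt,label=\bfseries Alg. \arabic*:]
\item \textbf{P}robe: play a fixed action $a^\circ$ for $T_0$ steps and label the resulting path.
\item \textbf{C}ollect: use the rest of the probe to estimate a model for that label.
\item \textbf{R}ank the listed models by their likelihood in the current episode.
\item \textbf{H}edge among their optimal policies, with budgets that depend on rank.
\end{enumerate}
\end{mdframed}

\begin{Definition}
1. The distance between two models is $\max_{s,a}\|p(\cdot|s,a)-p'(\cdot|s,a)\|_1$. A list of models is \textbf{$\eta$-valid} if its entries are within distance $\eta$ of the models of pairwise distinct contexts. It then \textbf{covers} those contexts.

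2. A \textbf{path} is a sequence $(s_0,\dots,s_{T_0})$ generated by playing $a^\circ$. A \textbf{decoder} is a map $\varphi$ from paths to a set $[N]$ of labels. For a distribution $w$ on $\CSp$, its error is
\[
\err_w(\varphi)=\min_{\kappa:[N]\to\CSp}\Pr\bigl(\kappa(\varphi(\text{path}))\ne c\bigr),
\]
where $c\sim w$ and the path is drawn from $\mathcal M(c)$.
\end{Definition}

The general guarantee rests on three assumptions.

\begin{Assumption}\label{ass:model}
For some $D\in(0,1]$ and $B\ge1$:
\begin{enumerate}
\item $\|p^c(\cdot|s,a)-p^{c'}(\cdot|s,a)\|_1\ge D$ for all $c\ne c'$ and all $s,a$.
\item For every $c$ there are a gain $g_c\in[0,1]$ and a bias $h_c:\SSp\to[0,B]$ such that, for all $s$,
$g_c+h_c(s)=r(s)+\max_a\sum_{s'}p^c(s'|s,a)h_c(s')$.
\item Every $\mathcal M(c)$ has diameter at most $T/8$.
\end{enumerate}
\end{Assumption}
Part 1 is the separation condition of \citet{hallak}. Part 2 only names the parameter $B$. It holds whenever $B$ bounds the diameters \citep{bartlett,jaksch}, and it may hold with a much smaller $B$.

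\begin{Assumption}\label{ass:decoder}
There are $T_0\le T/2$, integers $n,N$ and a training rule with the following property. For every $w$, given $n$ independent paths from the mixture with weights $w$, the rule returns a decoder $\varphi$ with $N$ labels and $\E\,\err_w(\varphi)\le\delta$.
\end{Assumption}
One context may receive many labels. We never need to decide from the paths alone which labels belong together.

\begin{Assumption}\label{ass:planner}
Given an $\eta$-valid list, Algorithms 3 and 4 form a policy $\mu$ with $J^*_c-J^\mu_c\le\zeta$ for every covered context $c$.
\end{Assumption}
This assumption concerns a single episode in which the models are nearly known.

\begin{Theorem}\label{thm:general}
Let Assumption~\ref{ass:model} hold, and let $\epsilon\in(0,1]$ and $0<\eta\le\min\{D/8,T^{-2}\}$. There is $\delta\ge1/\poly(K,S,A,T,1/\epsilon,1/\eta)$ such that, if Assumptions~\ref{ass:decoder} and~\ref{ass:planner} hold with these $\delta$ and $\eta$, then for every $H$ and every adversary PCRH satisfies
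\[
\E\,\Reg\le H(\zeta+\epsilon)+\poly(K,S,A,T,1/\epsilon,1/\eta,n,N).
\]
Apart from the training rule and Algorithms 3 and 4, its time per episode is polynomial in the same quantities.
\end{Theorem}

Appendix~\ref{app:general} specifies Algorithms 1 and 2 in full and proves the theorem.

\subsection{Discussion}

Theorem~\ref{thm:general} needs no lower bound on context frequencies. The decoder is retrained on past probes, so it can be poor only for contexts that have been rare so far. An adversary cannot use such a context many times without making it frequent.

The theorem also needs no trajectory that visits every state. A label is fixed before the samples for the model are drawn, so probes with a common label can be pooled without selection bias. Wrong labels spoil a few estimates, and a vote keeps those off the list.

What remains is $\zeta$. Exploring and then committing gives $\zeta=O(B+\log(KT)/D^2)$. To do better, note that the learner has two sources of information. Transitions discredit all wrong models at rate $D^2$, whatever is played. Rewards discredit only the policy being played, but they do so quickly when that policy is costly. A bandit algorithm over $K$ policies loses about $\sqrt{BKL}$ in $L$ steps. Every $L\approx1/D^2$ steps, the likelihood reduces the effective $K$ by a constant factor. This suggests a total of $\sum_j\min\{L,\sqrt{BKLe^{-j}}\}$, which is the second term of \eqref{eq:phi}. The instance below realizes this sum without losing a logarithm.

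\subsection{A Specific Instance}\label{sec:instance}

Put $b=3B$ and $L=\lceil b+64/D^2\rceil$. Divide the episode into phases $j=0,1,\dots$ of $L$ steps each, the last possibly shorter.

Algorithm 3 runs at the start of phase $j$:
\begin{enumerate}
\item Rank the listed models by the likelihood of the transitions seen in this episode, breaking ties in a fixed order.
\item With $q=e^{-jLD^2/64}$, give model $i$ the budget $\ell_i=\lfloor x_i\rfloor$, where
\[
x_i=\begin{cases}\sqrt{Lb/(Kq)}&\text{if $i$ is among the first $\lceil Kq\rceil$ models},\\ \sqrt{Lbq/K}&\text{otherwise.}\end{cases}
\]
\end{enumerate}

Algorithm 4 runs during the phase. Let $\mu_i$ be a deterministic optimal Markov policy of model $i$ for horizon $T$. Let $t_i$ and $R_i$ be the number of steps taken and the reward collected with $\mu_i$ in the current phase. Among the models with $\ell_i\ge1$, select one with the largest index
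\[
I_i=(R_i+\ell_i)/t_i\qquad(I_i=+\infty\text{ if }t_i=0),
\]
breaking ties by rank. Follow $\mu_i$ for a \emph{block} of $\ell_i$ steps, or until the phase ends, and then select again. If no model has $\ell_i\ge1$, play $a^\circ$.

\begin{Lemma}\label{lem:planner}
Under parts 1 and 2 of Assumption~\ref{ass:model}, and for $0\le\eta\le\min\{D/8,T^{-2}\}$, these algorithms satisfy Assumption~\ref{ass:planner} with $\zeta=C\Phi$. They run in time $\poly(K,S,A,T)$.
\end{Lemma}

For Algorithm 1 we give three training rules. Each one predicts a transition law and turns the prediction into a label. The first uses density estimation, the second uses repeated visits to one state, and the third uses multicalibration.

\begin{Lemma}\label{lem:decoder}
Let part 1 of Assumption~\ref{ass:model} hold. Let $\delta\in(0,1/2]$ and $\iota=\log(KS/(D\delta))$. There are training rules with expected error at most $\delta$, with $n,N\le\poly(K,S,1/D,1/\delta)$, and with
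\begin{enumerate}[label=(\alph*)]
\item $T_0\le C\iota/D^2$;
\item $T_0\le CS(S+\iota)/D^2$;
\item $T_0\le C_\alpha(K/D)^\alpha\iota^2/D^2$, for any fixed $\alpha>0$.
\end{enumerate}
In (b) and (c), training and decoding take time $\poly(K,S,1/D,1/\delta)$. In (c), the polynomials depend on $\alpha$.
\end{Lemma}

The lemmas are proved in Appendices~\ref{app:planner} and~\ref{app:decoder}. Together they give our main result.

\begin{Corollary}\label{cor:main}
Let Assumption~\ref{ass:model} hold and put $\Lambda=\log(KSAT)$. If $T\ge C\Lambda/D^2$, then for every $H$ and every adaptive adversary PCRH achieves
\begin{equation}\label{eq:main}
\E\,\Reg\le CHB+\frac{CH}{D^2}\log\bigl(1+D\sqrt{BK}\bigr)+\poly(K,S,A,T).
\end{equation}
The bound is achieved in time $\poly(K,S,A,T)$ per episode if $T\ge CS(S+\Lambda)/D^2$. The same holds, with polynomials that depend on $\alpha$, if $T\ge C_\alpha(K/D)^\alpha\Lambda^2/D^2$.
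\end{Corollary}

\begin{proof}
Apply Theorem~\ref{thm:general} with $\epsilon=1$ and $\eta=T^{-2}\le D/8$. Then $\iota=O(\Lambda)$, so the corresponding part of Lemma~\ref{lem:decoder} gives $T_0\le T/2$. Lemma~\ref{lem:planner} gives $\zeta+1=O(\Phi)$.
\end{proof}

The three terms of \eqref{eq:main} have different origins.
\begin{enumerate}
\item The first pays for being left in a poor state by an early, uninformed action.
\item The second pays for acting while the context is uncertain. It is at most $\sqrt{BK}/D$, and it is always $O(B+\log K/D^2)$.
\item The third pays for learning the models and does not grow with $H$. Its degree is large, and we have not optimized it.
\end{enumerate}
Lemma~\ref{lem:planner} also improves CECE directly. Suppose that its clustering step returns $\eta$-accurate models with probability $1-\delta_1$. Replacing its other three steps by Algorithms 3 and 4 then gives expected regret at most $C\Phi+\delta_1T$ per episode.

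\subsection{Extensions}\label{sec:extensions}

\emph{The optimal constant for each CMDP.} Let $\zeta^*=\min_\mu\max_c(J_c^*-J_c^\mu)$. By the minimax theorem, independent contexts from a least favorable prior force expected regret at least $H\zeta^*$. Now let Algorithms 3 and 4 play a minimax policy for the current list, and take $\eta=\min\{D/8,\epsilon/T^2\}$. Lemma~\ref{lem:simulation} gives $\zeta\le\zeta^*+2\epsilon$. Under Assumption~\ref{ass:model}, and for $T\ge C\log(KSAT/\epsilon)/D^2$, Theorem~\ref{thm:general} therefore yields
\[
\E\,\Reg\le H(\zeta^*+3\epsilon)+\poly(K,S,A,T,1/\epsilon).
\]
We make no claim about the running time of this variant.

\emph{Every horizon.} Assume only parts 1 and 2 of Assumption~\ref{ass:model}, and put
\[
\Phi_T=\min\{T,\sqrt{BKT},\Phi\}.
\]
If $T\ge b$, a single phase of length $L=T$ with the true models has regret at most $27\sqrt{bKT}$, by \eqref{eq:phase} below. If $T<b$, the trivial bound $T$ is already $O(\sqrt{BKT})$. Together with Lemma~\ref{lem:planner}, this shows that one deterministic policy has regret $O(\Phi_T)$ in every context. There are finitely many deterministic policies. Running Exp3 \citep{auer} over all of them loses $o(H)$ in expectation against any fixed one. Hence $\E\,\Reg\le CH\Phi_T+o(H)$ is achievable for every $T$, although the lower-order term is no longer polynomial in the problem size.

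\section{Lower Bound}\label{sec:lower}

\begin{Theorem}\label{thm:lower}
Let $K\ge2$, $B\ge16$, $0<D\le1/4$ and $T\ge32$. There is a CMDP with $K$ contexts, $S\le12K$, $A\le4K^2$, separation $D$ and diameters at most $B$, with the following property. If the contexts are independent and uniform, then every learner, even one that knows the CMDP, has $\E\,\Reg\ge H\Phi_T/C$ for all $H$.
\end{Theorem}

The proof is in Appendix~\ref{app:lower}. When $T\ge8B$ and $T\ge\log K/D^2$, this CMDP satisfies all of Assumption~\ref{ass:model}, and $\Phi_T$ has the same order as $\Phi$. So the coefficient of $H$ in Corollary~\ref{cor:main} is optimal in $K$, $B$ and $D$ jointly. With Section~\ref{sec:extensions}, the long-run minimax regret per episode has order $\Phi_T$ at every horizon.

The bound of \citet{hallak} has no term in $B$. Their accounting charges one unit per exploration step and nothing for the state in which exploration ends. Theorem~\ref{thm:lower} shows that the term is needed, even for long episodes and for models that are irreducible under the uniform policy.

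\section{Conclusions and Future Work}\label{sec:conclusion}

We have determined the regret per episode of separated CMDPs up to an absolute constant. It is attained by hedging among the models while the evidence accumulates, and it remains attainable when the models must be learned from an adversarial sequence. Several questions remain open.
\begin{enumerate}
\item What is the smallest possible additive term in \eqref{eq:main}?
\item Is polynomial time possible at horizon $O(\Lambda/D^2)$?
\item Can the diameter condition be dropped while keeping both the price $\Phi$ and a polynomial additive term?
\item Our lower bound lets $S$ and $A$ grow with $K$. What is the price when they are much smaller than $K$?
\end{enumerate}

\appendix

\section{List of Notations}

\begin{tabular}{|l|l|}
\hline
Notation & Meaning\\ \hline
$S,A,K$ & Numbers of states and actions, and bound on the number of contexts\\ \hline
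$T,H$ & Episode length and number of episodes\\ \hline
$D,B$ & Separation and bound on the bias span\\ \hline
$T_0,n,N,\delta$ & Path length, sample size, number of labels and error of the decoder\\ \hline
$\eta,\zeta$ & Accuracy of the list, and regret of an episode with a covered context\\ \hline
\end{tabular}

\medskip\noindent Other symbols are local to the proof in which they appear.

\section{Useful Lemmas}

\begin{Lemma}[\citealp{weissman}]\label{lem:weissman}
The empirical law $\hat p$ of $m$ independent samples from a law $p$ on $S$ points satisfies $\Pr(\|\hat p-p\|_1\ge x)\le e^{S-mx^2/2}$.
\end{Lemma}

\begin{Lemma}[{\citealp[Chapter 6]{devroye}}]\label{lem:density}
Let $\mathcal Q$ be a finite class of laws. From $n$ independent samples of any law $Q$, the minimum distance estimate $\hat Q\in\mathcal Q$ satisfies
\[
\E\|\hat Q-Q\|_1\le3\min_{Q'\in\mathcal Q}\|Q'-Q\|_1+C\sqrt{\log(2|\mathcal Q|)/n}.
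\]
\end{Lemma}

The next two facts are standard.

\begin{Lemma}\label{lem:simulation}
Let two models be within distance $\eta$. From any time and state, and under any policy, their trajectory laws are within $T\eta/2$ in total variation. Their values are within $T^2\eta/2$.
\end{Lemma}
\begin{proof}
Couple the trajectories step by step. Each transition separates them with probability at most $\eta/2$, and the total reward lies in $[0,T]$.
\end{proof}

\begin{Lemma}\label{lem:likelihood}
Suppose $\|p(\cdot|s,a)-p'(\cdot|s,a)\|_1\ge d$ for all $s,a$. Under $p$ and any policy, the probability that the first $t$ transitions are at least as likely under $p'$ as under $p$ is at most $e^{-td^2/8}$.
\end{Lemma}
\begin{proof}
At every pair, $\sum_{s'}\sqrt{p(s'|s,a)p'(s'|s,a)}\le\sqrt{1-d^2/4}\le e^{-d^2/8}$. So the square root of the likelihood ratio has mean at most $e^{-td^2/8}$. Apply Markov's inequality.
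\end{proof}

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

Define, in this order,
\begin{gather*}
\gamma=\frac{\epsilon}{2T},\quad \delta_0=\frac{\gamma^2}{96K},\quad m_0=\Bigl\lceil\frac{18(S+\log(2SA/\delta_0))}{\eta^2}\Bigr\rceil,\quad M=\Bigl\lceil\frac{8SAm_0}{\delta_0}\Bigr\rceil,\quad \nu=\frac{\gamma}{8KM},\\
G=\Bigl\lceil\frac{12K}{\gamma\nu}\Bigr\rceil,\quad \delta=\frac{\gamma\nu}{12G},\quad m=\Bigl\lceil\frac{16K^2n^4}{\delta^4}+\frac{16KMN}{\gamma}\Bigr\rceil,\quad P=Gm,\quad\theta=\lceil\nu P\rceil .
\end{gather*}
Note that $\delta$ does not depend on $n$ or $N$.

\paragraph{The algorithms.}
Each episode is a probe with probability $\gamma$, independently. A \emph{mini-batch} lasts until $P$ probes have been made, and then all data and the list are erased. The probes of a mini-batch form $G$ \emph{epochs} of $m$ probes each.

Algorithm 1 uses a constant decoder in the first epoch. At the start of each later epoch it trains a decoder on $n$ paths, drawn uniformly with replacement from the earlier probes of the mini-batch. Labels of different epochs are treated as distinct, so there are at most $GN$ labels.

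Algorithm 2 divides the probes with a given label into consecutive \emph{groups} of $M$. Each group keeps its own samples, and a state-action pair is \emph{full} once it has $m_0$ of them. If some pair is not full, then from time $T_0$ the learner tries to play such a pair before the episode ends. It uses a policy that maximizes the probability of doing so under the empirical laws of the full pairs, computed by dynamic programming. On success it records that one transition. A completed group outputs its empirical model, with uniform laws at pairs that are not full.

An output is \emph{confirmed} once more than $\theta$ outputs of the mini-batch, counting itself, lie within distance $2\eta/3$ of it. It then joins the list, provided that the list has fewer than $K$ entries and none of them is within distance $D/2$ of it.

All these steps take polynomial time. In Steps 1--4 we analyze one mini-batch, conditionally on its past. If it would end after episode $H$, we continue the context sequence arbitrarily.

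\paragraph{Step 1: training on an adaptive sequence.}
Consider an epoch preceded by $u\ge m$ probes, and let $w$ be their empirical context distribution. We claim that its decoder satisfies $\E\,\err_w(\varphi)\le2\delta$.

For each context, draw in advance a tape of independent paths, and let the probes with that context read it in order. Fix a vector $v$ of context counts with sum $u$. Let $F_v$ be the expectation of $\err_{v/u}(\varphi)$, given the tapes, when the training sample is drawn from the first $v_c$ paths of each tape $c$.

Replacing each repeated draw by a fresh path of the same context gives an independent sample from the mixture $v/u$. A repetition has probability at most $n^2/u$, so $\E F_v\le\delta+n^2/u$. Changing one tape entry changes $F_v$ by at most $n/u$. By the bounded differences inequality, $F_v$ is sub-Gaussian with variance proxy $n^2/(4u)$. There are at most $(u+1)^K$ vectors $v$, so
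\[
\E\,\err_w(\varphi)\le\E\max_vF_v\le\delta+\frac{n^2}{u}+n\sqrt{\frac{K\log(u+1)}{2u}}\le2\delta .
\]
The last step uses $\log(u+1)\le\sqrt u$ and $u\ge16K^2n^4/\delta^4$.

\paragraph{Step 2: wrong labels.}
In each epoch fix a map $\kappa$ that attains $\err_w(\varphi)$, taking any map in the first epoch. A probe is \emph{mislabeled} if $\kappa$ does not send its label to its context. At most $2Km$ probes have a context that occurred fewer than $m$ times in the probes of earlier epochs. Any other probe has $w_c\ge1/G$, so it is mislabeled with conditional probability at most $G\,\err_w(\varphi)$. The expected number of mislabeled probes is thus at most $P(2K/G+2G\delta)$.

\paragraph{Step 3: wrong outputs.}
Call a completed group \emph{good} if its probes share one context $c$ and its output is within $\eta/3$ of $\mathcal M(c)$. Call it \emph{bad} otherwise. A group that contains two contexts contains a mislabeled probe.

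Now follow a group from its first probe, with context $c$, until it is completed or another context appears in it. By Lemma~\ref{lem:weissman}, with probability at least $1-\delta_0/2$ every pair that becomes full in this period is estimated to within $\eta/3$.

Suppose that a probe in this period starts with all full pairs estimated to within $\eta/3$ and with some pair not full. By the diameter bound and Markov's inequality, some policy reaches the state of that pair within $T/4$ steps with probability at least $1/2$. At least $T/2$ steps are available. Only full pairs are played before a success. By the coupling of Lemma~\ref{lem:simulation}, the true and empirical success probabilities of any policy differ by at most $T\eta/6\le1/8$. The learner therefore succeeds with probability at least $1/4$.

There are at most $SAm_0$ successes, so the expected number of such probes is at most $4SAm_0$. Their number reaches $M$ with probability at most $\delta_0/2$. Hence a group is completed with a single context and is bad with probability at most $\delta_0$.

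At most $P/M+GN\le2P/M$ groups are started. The number $Y$ of bad groups therefore satisfies
\[
\E Y\le P\Bigl(\frac{2K}G+2G\delta+\frac{2\delta_0}M\Bigr)\le\frac{\gamma\nu P}{2},
\qquad\text{so}\qquad\Pr(Y>\theta)\le\frac\gamma2 .
\]

\paragraph{Step 4: the list.}
Suppose $Y\le\theta$. Every confirmed output is within $2\eta/3$ of the output of a good group, and hence within $\eta$ of a true model. Two such outputs are less than $D/2$ apart if they approximate the same context, and more than $D/2$ apart otherwise. So the list is always $\eta$-valid. It covers $c$ as soon as $\theta+1$ good groups with context $c$ are completed.

Until then, the probes with context $c$ lie in at most $\theta+1$ good groups, $\theta$ bad groups and $GN$ unfinished groups. Call an episode \emph{uncovered} if, at its start, the list is not an $\eta$-valid list covering its context. The number of uncovered probes is at most
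\[
KM(2\theta+1+GN)\le2KM\nu P+4KMGN\le\gamma P/2 .
\]
Including the event $Y>\theta$, a mini-batch has at most $\gamma P$ uncovered probes in expectation.

\paragraph{Step 5: the regret.}
The expected number of mini-batches started by episode $H$ is at most $1+\gamma H/P$. Whether an episode is uncovered is determined before its probe coin is tossed. So the expected number of uncovered episodes is at most
\[
\gamma^{-1}(1+\gamma H/P)\,\gamma P=P+\gamma H .
\]
A covered episode that is not a probe costs at most $\zeta$ in expectation, and any other episode costs at most $T$. Therefore
\[
\E\,\Reg\le H\zeta+T(P+2\gamma H)=H(\zeta+\epsilon)+TP.\tag*{$\square$}
\]

\section{Proof of Lemma~\ref{lem:planner}}\label{app:planner}

Let $*$ be the listed model that approximates the current context, and let $g$ be the gain of that context. By Lemma~\ref{lem:simulation}, the true regret exceeds the regret in model $*$ by at most $1$. We may thus assume that model $*$ generates the episode. Any two listed models differ by at least $D-2\eta\ge D/2$ at every pair.

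By part 2 of Assumption~\ref{ass:model} and monotonicity of the Bellman operator, the true optimal values from time $t$ are within $B$ of $(T-t)g$. The optimal values $V_t$ of model $*$ are therefore within $B+\frac12$ of $(T-t)g$. Hence $h_t=V_t-(T-t)g+B+\frac12$ takes values in $[0,b]$. Put
\[
y_t=g-r(s_t)\in[-1,1],\qquad \Delta_t=y_t+h_t(s_t)-\E[h_{t+1}(s_{t+1})\mid s_t,a_t].
\]
By the Bellman equation, $\Delta_t\ge0$, with equality whenever $\mu_*$ is followed. The regret equals $\E\sum_t\Delta_t$.

In Steps 1 and 2 we fix a phase and condition on its past. Let $\Gamma$ be the conditional expectation of $\sum\Delta_t$ over the phase, and let $J$ be the rank of $*$. Telescoping gives $\Gamma\le L+b\le2L$.

\paragraph{Step 1: the index of $*$ is rarely far below $g$.}
Suppose $\ell=\ell_*\ge1$. Let $Z$ be the largest value of $(g-I_*)^+$ at the selection times of the phase. We show that
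\begin{equation}\label{eq:Z}
\E Z\le4b/\ell .
\end{equation}
Fix $0<\lambda\le1/(2b)$ and put $\psi_t=1-\lambda h_t(s_t)$. Then $e^{-2\lambda b}\le\psi_t\le1$ and $0\le1/\psi_t-1\le2\lambda b$. At a step that follows $\mu_*$ we have $\Delta_t=0$, so
\[
\E[\psi_{t+1}\mid\text{past}]=\psi_t-\lambda y_t\le\psi_te^{-\lambda y_t/\psi_t}\le\psi_te^{-\lambda y_t+2\lambda^2b}.
\]
Let $Y_k$ be the sum of $y_t$ over the $k$th complete block of $*$. Whether a block will be complete is known when it starts. Iterating the last inequality over the block gives
\[
\E[e^{\lambda Y_k}\mid\text{past at the start of the block}]\le e^{2\lambda b+2\lambda^2b\ell}.
\]
By the maximal inequality for nonnegative supermartingales, with probability at least $1-e^{-\lambda\ell}$,
\[
Y_1+\dots+Y_k\le k(2b+2\lambda b\ell)+\ell\quad\text{for all }k.
\]
After $k$ blocks, $g-I_*=(Y_1+\dots+Y_k-\ell)/(k\ell)$. Taking $z=2\lambda b$ gives $\Pr(Z>2b/\ell+z)\le e^{-z\ell/(2b)}$ for $0<z\le1$. Since $Z\le1$, integration yields \eqref{eq:Z}.

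\paragraph{Step 2: one phase with given budgets.}
We claim that
\begin{equation}\label{eq:budgets}
\Gamma\le2\sum_{i\ne*}x_i+\frac{10Lb}{x_*}+b\,\one\{J>1\}.
\end{equation}
If $x_*<1$, this follows from $\Gamma\le2L$. Otherwise $\ell_*\ge\max\{1,x_*/2\}$.

Consider the last time a model $i\ne*$ is selected. At that time either $t_i=0$ or $I_i\ge I_*\ge g-Z$. In both cases $gt_i-R_i\le\ell_i+Zt_i$. The last block adds at most $\ell_i$ to the left side. So the sum of $y_t$ over the steps of models other than $*$ is at most $2\sum_{i\ne*}\ell_i+LZ$.

The model used at step $t$ is known before $s_{t+1}$ is drawn. Hence $\Gamma$ is the expected sum of $y_t+h_t(s_t)-h_{t+1}(s_{t+1})$ over those same steps. On each maximal run of such steps, the $h$ terms telescope to at most $b$. Every run is preceded by a complete block of $*$, unless it opens the phase, which requires $J>1$. There are thus at most $L/\ell_*+\one\{J>1\}$ runs. Combining these bounds with \eqref{eq:Z} gives \eqref{eq:budgets}.

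\paragraph{Step 3: averaging over the rank.}
Phase $j$ is preceded by $jL$ transitions. Lemma~\ref{lem:likelihood} with $d=D/2$ gives $\E(J-1)\le Kq^2$. Consequently
\[
\Pr(J>\lceil Kq\rceil)\le q,\qquad \Pr(J>1)\le\min\{1,Kq^2\}\le\sqrt{Kq}.
\]
Put $\sigma=\sqrt{LbKq}$. The expected number of models other than $*$ among the first $\lceil Kq\rceil$ is at most $\lceil Kq\rceil-1+q\le2Kq$. So
\begin{align*}
\E\sum_{i\ne*}x_i&\le2Kq\sqrt{Lb/(Kq)}+K\sqrt{Lbq/K}=3\sigma,\\
\E[Lb/x_*]&\le\sqrt{LbKq}+q\sqrt{LbK/q}=2\sigma .
\end{align*}
Also $b\Pr(J>1)\le\sigma$, since $b\le L$. By \eqref{eq:budgets},
\begin{equation}\label{eq:phase}
\E\Gamma\le\min\bigl\{2L,\;27\sqrt{LbKq}\bigr\}.
\end{equation}
So far, the only property of the phase length we have used is $L\ge b$.

\paragraph{Step 4: summing the phases.}
Let $z=\sqrt{bK/L}\le D\sqrt{BK}$ and $\omega=LD^2/128$. By \eqref{eq:phase}, phase $j$ costs at most $27L\min\{1,ze^{-\omega j}\}$. Using $\min\{1,x\}\le2x/(1+x)$,
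\[
\sum_{j\ge0}\min\{1,ze^{-\omega j}\}\le\min\{1,z\}+\int_0^\infty\frac{2ze^{-\omega x}}{1+ze^{-\omega x}}\,dx=\min\{1,z\}+\frac2\omega\log(1+z).
\]
Finally, $L\min\{1,z\}\le4B+128D^{-2}\log(1+z)$ and $2L/\omega=256/D^2$. The total is $O(\Phi)$.\qed

\section{Proof of Lemma~\ref{lem:decoder}}\label{app:decoder}

Write $P_c(s)=p^c(\cdot|s,a^\circ)$. Probabilities refer to $c\sim w$ and a path of $\mathcal M(c)$. Put $p_t=P_c(s_t)$.

\subsection{From Predictions to Labels}

Suppose some function of the path returns a state $s$ and a law $f$ on $\SSp$. Call the pair \emph{accurate} if $\|f-P_c(s)\|_1\le D/8$. Evaluate the function on $N_0$ fresh paths, obtaining pairs $(s^i,f^i)$. Label $(s,f)$ by an index $z$ that minimizes $\|f^z-f\|_1$ subject to $s^z=s$, or by $z=1$ if there is no such index.

\begin{Lemma}\label{lem:labels}
Let $\kappa(i)$ be a context $c'$ that minimizes $\|f^i-P_{c'}(s^i)\|_1$. Averaged over the $N_0$ paths, $\Pr((s,f)\text{ is accurate and }\kappa(z)\ne c)\le KS/N_0$.
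\end{Lemma}
\begin{proof}
Let $(s,f)$ be accurate, and suppose that some sampled pair with the same context and state is accurate. Then $\|f^z-f\|_1\le D/4$, so $\|f^z-P_c(s)\|_1\le3D/8<D/2$, and $\kappa(z)=c$. Let $\pi_{cs}$ be the probability of an accurate pair with context $c$ and state $s$. The remaining case has probability $\sum_{c,s}\pi_{cs}(1-\pi_{cs})^{N_0}\le KS/N_0$.
\end{proof}

\subsection{Parts (a) and (b)}

By Lemma~\ref{lem:labels} with $N_0=\lceil2KS/\delta\rceil$, it suffices to produce a pair that is accurate with probability at least $1-\delta/2$.

For (a), put $\tau=\delta D/200$, $t=\lceil8\log(K/\tau)/D^2\rceil$ and $T_0=t+1$. Let $\hat c$ be the most likely context given $s_0,\dots,s_t$ under the true models. Lemma~\ref{lem:likelihood} gives $\E\|P_{\hat c}(s_t)-p_t\|_1\le2\tau$. Let $f^*=\E[p_t|s_0,\dots,s_t]$. By Jensen's inequality and the triangle inequality, $\E\|f^*-p_t\|_1\le4\tau$.

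Rounding the weights and transition laws gives a $\tau$-net, in $\ell_1$, of the possible path laws $Q$. Its size is $(KST_0/\tau)^{O(KS^2)}$. By Lemma~\ref{lem:density}, polynomially many paths give $\E\|\hat Q-Q\|_1\le4\tau$. Let $f$ be the law of $s_{t+1}$ given $s_0,\dots,s_t$ under $\hat Q$, chosen arbitrarily where undefined. Since $f^*$ is the same conditional law under $Q$, we have $\E\|f-f^*\|_1\le2\E\|\hat Q-Q\|_1\le8\tau$. So $(s_t,f)$ is inaccurate with probability at most $96\tau/D\le\delta/2$.

For (b), put $m=\lceil128(S+\log(2S/\delta))/D^2\rceil$ and $T_0=Sm$. The path contains at least $m$ transitions from some state $s$. Let $f$ be the empirical law of the first $m$ of them. Apply Lemma~\ref{lem:weissman} and a union bound over the states.

\subsection{Part (c)}

Fix an even $k\ge4$ with $8/(k-2)\le\alpha$. Put $\vartheta=(2^{-k-7}D)^{2/(k-2)}$, so that $2^{-k-7}D\le\vartheta\le1$. With sufficiently large constants $C_k$, set
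\[
\frac1\tau=\Bigl\lceil\frac{C_kKS}{\delta D^{2k}}\Bigr\rceil,\qquad W=\Bigl\lceil C_k\Bigl(\frac KD\Bigr)^{8/(k-2)}\frac{\log(2/\tau)}{D^2}\Bigr\rceil,\qquad T_0=W\lceil\log_2(4/\delta)\rceil .
\]
Also put $N_0=\lceil4KST_0/(\tau\delta)\rceil$, $d=S^2/\tau$ and $\tau'=\tau/(dN_0)^k$. Divide the times $0,\dots,T_0-1$ into \emph{windows} of length $W$. We will show that each window halves the decoding error, up to a small additive term.

\paragraph{Training.}
For $t=0,\dots,T_0-1$ in turn, we build a predicted law $f_t$ for $s_{t+1}$ and a label $z_t\in[N_0]$. Both are functions of $s_0,\dots,s_t$. Partition $[0,1]$ into intervals of length $\tau$. For each of the $d$ triples $i=(s,s',I)$ of two states and an interval, define the residual
\[
\xi_t(i)=\one\{s_t=s,\ f_t(s')\in I\}\bigl(\one\{s_{t+1}=s'\}-f_t(s')\bigr).
\]
A \emph{test} for time $t$ is a product of at most $k-1$ factors, each of the form $\xi_u(i)$ or $\one\{z_u=z\}$ with $u<t$. There are polynomially many tests. Each is a function of $s_0,\dots,s_t$ with values in $[-1,1]$. We require
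\begin{equation}\label{eq:calibration}
|\E[\psi\,\xi_t(i)]|\le\tau'\quad\text{for every test $\psi$ and every $i$.}
\end{equation}

To achieve this, start with $f_t$ uniform. In each round, estimate all the expectations in \eqref{eq:calibration} to within $\tau'/4$ from fresh paths. If every estimate is at most $3\tau'/4$ in absolute value, stop; then \eqref{eq:calibration} holds. Otherwise we have found $\psi$ and $i=(s,s',I)$ whose expectation has a known sign and absolute value at least $\tau'/2$. Add $\pm(\tau'/2)\psi\one\{s_t=s,f_t(s')\in I\}$, with that sign, to $f_t(s')$. Then project $f_t$ onto the simplex in the Euclidean norm.

Each update lowers $\E\sum_{s'}(\one\{s_{t+1}=s'\}-f_t(s'))^2$ by at least $\tau'^2/4$. This quantity lies in $[0,2]$, so there are at most $8/\tau'^2$ updates, and we impose that limit in any case. Once $f_t$ is fixed, we obtain $z_t$ and $\kappa_t$ from the pair $(s_t,f_t)$ as in Lemma~\ref{lem:labels}.

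A path is processed by replaying the updates in order and storing the values, which takes polynomial time. By Hoeffding's inequality, polynomially many paths make all the estimates correct with probability at least $1-\delta/4$. By Lemma~\ref{lem:labels} and Markov's inequality, with probability at least $1-\delta/4$,
\begin{equation}\label{eq:labels}
\Pr\bigl((s_t,f_t)\text{ is accurate and }\kappa_t(z_t)\ne c\bigr)\le\tau\quad\text{for all }t.
\end{equation}
From now on, fix a training outcome that satisfies \eqref{eq:calibration} and \eqref{eq:labels}.

Draw $k-1$ times $u_1,\dots,u_{k-1}$ independently and uniformly from window $j$. Estimate $c$ by a plurality vote among the $\kappa_{u_l}(z_{u_l})$. Let $\delta_j$ be the error probability of this vote, averaged over the times, and put $\delta_0=1$. We will prove
\begin{equation}\label{eq:contraction}
\delta_{j+1}\le\delta_j/2+\delta/8 .
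\end{equation}
The last window then has error at most $\delta/2$. The training rule draws $k-1$ times from that window and returns the decoder $(z_{u_1},\dots,z_{u_{k-1}})$. It has $N_0^{k-1}$ labels and expected error at most $\delta$. The maps $\kappa_t$ are used only in the analysis.

To prove \eqref{eq:contraction}, let $t$ range over window $j+1$. Put $e_t=\|f_t-p_t\|_1$ and $Z=\sum_te_t$. For a context $a$, let $\sigma_a(s,s',I)=1$ if $p^a(s'|s,a^\circ)\ge\inf I$, and $\sigma_a(s,s',I)=-1$ otherwise. Define
\[
x_t^a=\sum_i\sigma_a(i)\xi_t(i),\qquad v_t^a=\E[x_t^a\mid c,s_0,\dots,s_t],\qquad m_t^a=x_t^a-v_t^a .
\]
Then $|x_t^a|\le2$ and $|m_t^a|\le2$. The drift $v_t^a$ is a signed sum of the coordinates of $p_t-f_t$. When $c=a$, a sign can be wrong only on a coordinate of size at most $\tau$. Hence
\begin{equation}\label{eq:drift}
|v_t^a|\le e_t\ \text{ always},\qquad v_t^a\ge e_t-2S\tau\ \text{ when }c=a .
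\end{equation}

\paragraph{Step 1: the mean of $Z$.}
We claim that
\begin{equation}\label{eq:mean}
\E Z/W\le4\delta_j+3S\tau .
\end{equation}
For $j=0$ this is trivial. Otherwise fix times in window $j$ whose vote $\hat c$ errs with probability at most $\delta_j$. The indicator of each value of their label tuple is a test, so \eqref{eq:calibration} gives
\[
\E v_t^{\hat c}=\E x_t^{\hat c}\le N_0^{k-1}d\tau'\le\tau .
\]
By \eqref{eq:drift}, $v_t^{\hat c}\ge e_t-2S\tau-4\cdot\one\{\hat c\ne c\}$. Taking expectations proves \eqref{eq:mean}.

\paragraph{Step 2: the tail of $Z$.}
Fix $a$ and drop it from the notation. For $y\in[-2,2]^W$, let $Q(y)$ be the sum of $y_{t_1}\cdots y_{t_k}$ over ordered $k$-tuples of distinct times. The $m_t$ are martingale differences, so $\E Q(m)=0$. Each product in $Q(x)$ expands into $d^k$ terms, each equal up to sign to a test times the residual at the latest time. So $|\E Q(x)|\le(Wd)^k\tau'\le W^k\tau$.

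Write $\Sigma_l(y)=\sum_ty_t^l$. The expansion of an elementary symmetric polynomial in power sums reads
\begin{equation}\label{eq:cycles}
Q(y)=\sum_{\pi}\operatorname{sgn}(\pi)\prod_{O\text{ a cycle of }\pi}\Sigma_{|O|}(y),
\end{equation}
where $\pi$ ranges over the permutations of $[k]$. Put $R=\sqrt{8W\log(2/\tau)}$, $\rho=8k!R$ and $X=\Sigma_1(x)$. For $l\ge2$ we have $|\Sigma_l(y)|\le2^lW\le R^l$. By Azuma's inequality, $|\Sigma_1(m)|\le R$ except with probability $\tau$. When $|\Sigma_1(m)|\le R$, there are two cases.
\begin{itemize}
\item Suppose $|X|>\rho$. The identity permutation contributes $X^k$ to \eqref{eq:cycles}. Every other permutation contributes at most $R^2|X|^{k-2}$ in absolute value. Also $|Q(m)|\le k!R^k$. Hence $Q(x)-Q(m)\ge X^k/2$.
\item Suppose $|X|\le\rho$. For every $l\ge1$, both $|\Sigma_l(x)|$ and $|\Sigma_l(m)|$ are at most $\rho^l$. By \eqref{eq:drift}, $|\Sigma_l(x)-\Sigma_l(m)|\le l2^{l-1}Z\le l\rho^{l-1}Z$. Changing one factor of \eqref{eq:cycles} at a time gives $|Q(x)-Q(m)|\le k\,k!\rho^{k-1}Z$.
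\end{itemize}
The quantities $|Q(x)|$, $|Q(m)|$ and $X^k$ never exceed $(2W)^k$. So on every path
\[
Q(x)-Q(m)\ge\tfrac12X^k\one\{|X|>\rho\}-k\,k!\rho^{k-1}Z-3(2W)^k\one\{|\Sigma_1(m)|>R\}.
\]
Taking expectations,
\begin{equation}\label{eq:moment}
\E\bigl[X^k\one\{|X|>\rho\}\bigr]\le2k\,k!\rho^{k-1}\E Z+8(2W)^k\tau .
\end{equation}

Our choice of $W$ ensures
\begin{equation}\label{eq:W}
\frac{32k\,k!K}{\vartheta D}\Bigl(\frac{16\rho}{\vartheta DW}\Bigr)^{k-1}\le\frac1{16}.
\end{equation}
Indeed, up to a constant depending on $k$, this asks for $W\ge\log(2/\tau)(\vartheta D)^{-2}(K/(\vartheta D))^{2/(k-1)}$. Up to such a constant, the right side is at most $\log(2/\tau)D^{-2}K^{2/(k-2)}D^{-8/(k-2)}$.

Let $Z_0=\vartheta DW/8$. Then \eqref{eq:W} implies $Z_0/2>\rho$, and our choice of $\tau$ gives $2SW\tau\le Z_0/2$. By \eqref{eq:drift}, the event $\{c=a,\ Z>Z_0\}$ implies $X>Z_0/2$. Apply Markov's inequality to \eqref{eq:moment}, sum over $a$, and use \eqref{eq:W}:
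\begin{equation}\label{eq:tail}
\Pr(Z>Z_0)\le\frac{\E Z}{16W}+8K\Bigl(\frac{32}{\vartheta D}\Bigr)^k\tau .
\end{equation}

\paragraph{Step 3: the vote.}
Let $F$ be the fraction of times in the window at which $(s_t,f_t)$ is inaccurate. Then $F\le8Z/(DW)$, and $F\le\vartheta$ when $Z\le Z_0$. On such a path, at least $k/2$ of the $k-1$ random times are inaccurate with probability at most
\[
2^kF^{k/2}\le2^k\vartheta^{k/2-1}\frac{8Z}{DW}=\frac{Z}{16W}.
\]
If fewer than $k/2$ are inaccurate, the accurate times form a strict majority. The vote is then correct unless the event in \eqref{eq:labels} occurs at one of the chosen times. With \eqref{eq:tail} and \eqref{eq:mean},
\[
\delta_{j+1}\le\frac{4\delta_j+3S\tau}{8}+8K\Bigl(\frac{32}{\vartheta D}\Bigr)^k\tau+k\tau\le\frac{\delta_j}2+\frac\delta8 .
\]
The last inequality uses $\vartheta D\ge2^{-k-7}D^2$ and the choice of $\tau$. This proves \eqref{eq:contraction}.\qed

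\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Past episodes are independent of the current context, so it suffices to treat one episode with a uniform context. We first assume $T\ge2B$.

\paragraph{The CMDP.}
Let $d$ be a power of two with $K\le d<2K$. Let $w_1,\dots,w_K$ be distinct rows of a $d\times d$ Hadamard matrix. On $\mathcal Y=[d]\times\{\pm1\}$, define
\[
\nu_c(i,\sigma)=\frac{1+2D\sigma w_c(i)}{2d},
\]
and let $\nu_0$ be uniform. For distinct $c,c'\in[K]$,
\[
\|\nu_c-\nu_{c'}\|_1=2D,\qquad\chi^2(\nu_c\|\nu_0)=4D^2,\qquad\KL(\nu_0\|\nu_c)=-\tfrac12\log(1-4D^2)\le4D^2 .
\]
States are pairs $(x,y)\in\{0,+,-\}\times\mathcal Y$, and actions are pairs $(a,y')\in[K]\times\mathcal Y$. The reward is $\one\{x=+\}$, and the episode starts in a fixed state with $x=0$. Let $\beta=16/B$, and let $\Delta\in(0,1/4]$ be a parameter. In context $c$ the two coordinates move independently:
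\begin{itemize}
\item The next $y$ equals $y'$ with probability $1/2$. Otherwise it is drawn from $\nu_c$.
\item From $x=0$, the next $x$ is $+$ with probability $\frac12+\Delta\one\{a=c\}$, and $-$ otherwise.
\item From $x=\pm$, the next $x$ is $0$ with probability $\beta$. Otherwise $x$ is unchanged.
\end{itemize}
The $y$ coordinate gives separation $D$ at every pair. To reach a target state, always request its $y$ coordinate. Each passage through $x=0$ takes at most $1+1/\beta\le B/8$ steps in expectation and hits the target with probability at least $1/8$. So the diameter is at most $B$.

\paragraph{Reduction to counting wrong decisions.}
Call the visits to $x=0$ \emph{decisions}, and call a decision \emph{wrong} if $a\ne c$. The decision times form a renewal process whose law depends on neither the context nor the policy. The regret is the expected sum of the losses of the wrong decisions. A wrong decision at time $t\le T/4$ loses
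\[
\Delta\,\frac{1-(1-\beta)^{T-1-t}}{\beta}\ge\frac{\Delta B}{32}.
\]
For a parameter $U\in[0,T]$, put $m=1+\lfloor U/B\rfloor$, so that $mB\ge\max\{U,B\}$. The $m$th decision has mean time at most $(m-1)B/8\le U/8$. It therefore occurs by time $U/4$ with probability at least $1/2$.

Condition on decision times with this property, and consider the interaction up to the $m$th decision. Give the learner a sample of $\nu_c$ at each step, from which $y$ can be simulated. It receives at most $U/4$ such samples. Let $N_c$ be the number of the first $m$ decisions with $a=c$. If $N_c\le m/2$ with conditional probability at least $1/4$, whatever these decision times are, then
\begin{equation}\label{eq:lower}
\text{regret of the episode}\ \ge\ m\Delta B/512 .
\end{equation}
Let $\mathbb P_c$ be the conditional law of the interaction in context $c$. Let $\mathbb P_0$ be its law when the samples come from $\nu_0$ and all decisions have unbiased outcomes.

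\paragraph{First choice of parameters.}
Take $U=\min\{T,1/(16D^2)\}$ and $\Delta=\min\{1/4,\sqrt{K/m}/8\}$. By the chain rule,
\[
\frac1K\sum_c\KL(\mathbb P_0\|\mathbb P_c)\le D^2U+\frac{4\Delta^2m}{K}\le\frac18 .
\]
At most one $c$ has $N_c>m/2$. By Pinsker's and Jensen's inequalities,
\[
\frac1K\sum_c\mathbb P_c(N_c>m/2)\le\frac1K+\frac14\le\frac34 .
\]
So \eqref{eq:lower} applies, with
\begin{equation}\label{eq:first}
m\Delta B\ge\tfrac18\min\{mB,B\sqrt{Km}\}\ge\tfrac18\max\bigl\{B,\ \min\{U,\sqrt{BKU}\}\bigr\}.
\end{equation}

\paragraph{Second choice of parameters.}
Suppose $u=BKD^2>1$. Take $U=\min\{T,(\log u)/(4D^2)\}$ and $\Delta=1/4$. We show a lower bound of order $U$. If $U<B$, this already follows from \eqref{eq:first}. Otherwise $m\le2U/B\le K(\log u)/(2u)$.

Let $\mathbb P_c'$ be the law with samples from $\nu_c$ and unbiased outcomes. It agrees with $\mathbb P_c$ until $a=c$ is first chosen at a decision. By the Cauchy--Schwarz inequality,
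\[
\mathbb P_c(N_c\ge1)=\mathbb P'_c(N_c\ge1)\le\sqrt{\mathbb P_0(N_c\ge1)\,(1+4D^2)^{U/4}} .
\]
We have $\sum_c\mathbb P_0(N_c\ge1)\le m$ and $(1+4D^2)^{U/4}\le u^{1/4}$. The average of the last display over $c$ is therefore at most
\[
\sqrt{\frac{m\,u^{1/4}}{K}}\le\sqrt{\frac{\log u}{2u^{3/4}}}\le\frac12 .
\]
So \eqref{eq:lower} applies, with $m\Delta B\ge U/4$.

\paragraph{Conclusion.}
Use whichever choice gives the larger bound. If $T\le1/(16D^2)$, then \eqref{eq:first} gives order $\min\{T,\sqrt{BKT}\}\ge\Phi_T$. Otherwise \eqref{eq:first} gives order $B+D^{-2}\min\{1,\sqrt u\}$, where $u=BKD^2$. When $u>1$, the second choice gives order $\min\{T,D^{-2}\log u\}$. Since
\[
\log(1+\sqrt u)\le\min\{1,\sqrt u\}+\max\{0,\log u\},
\]
the larger bound has order at least $\min\{T,\Phi\}\ge\Phi_T$.

Finally, if $T<2B$, run the construction with $T/2\ge16$ in place of $B$. The diameter is still at most $B$, and \eqref{eq:first} gives order $T\ge\Phi_T$.\qed

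\end{document}
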